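# One model, whole ensemble: how target noise makes high-dimensional diffusion models generalize

Claude

*Autonomous unpublished manuscript*

## Abstract

Denoising score matching (DSM) regresses on a noisy target, and Vastola (2025) proposed that this noise lets diffusion models generate more than their training examples. That theory is heuristic, describes an average over training runs, and has been argued to fail in high dimension. We determine what a *single* trained model samples when the data lie in a fixed subspace of a high-dimensional space. We allow any linear readout of an expressive Lipschitz feature map, shared across noise levels and trained by ridge regression, gradient flow, or averaged one-pass SGD. Asymptotically, the model follows the memorizing flow plus a Gaussian random field that is drawn afresh for every sample. The reason is that the part of the seed normal to the data is conserved during sampling, and changing it has the same effect as retraining. For ridge regression we compute the covariance of the field exactly. We then prove that a two-layer random feature network copies its training set when trained on exact targets, while the same network trained on DSM targets stops copying and puts mass in every gap. In a solvable case, the displacement of a sample from its nearest training example is exactly Gaussian.

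## 1 Introduction

A diffusion model that learns the score of its training set exactly can only return training examples (Gao & Li, 2024; Baptista et al., 2025). Vastola (2025) suggested a reason why trained models do more. The DSM objective $J_1$ has the same minimizer as the objective $J_0$ that regresses on the exact score. With finitely many noise draws, however, $J_1$ leaves a random error in the fit. He argued that averaging over this error adds Gaussian noise to the probability flow ODE (PF-ODE), with a covariance he called the *V-kernel*, and that this noise fills the gaps between examples.

It has remained open whether this describes any trained model, for three reasons. First, an average over training runs can look nothing like its members. If each run adds a random constant to the exact denoiser, the average output has a positive density, yet each run outputs finitely many points (Section 6). Second, the derivation drops all cumulants beyond the second and replaces an empirical feature covariance by its mean. Neither step is controlled when the number of features is comparable to the number of noise draws. Third, there is evidence against the mechanism in high dimension. Bertrand et al. (2025) find that exact and noisy targets give similar image models. Latourelle-Vigeant et al. (2026) prove that the target noise is exponentially small in their high-dimensional regime.

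Existing exact results do not settle the matter. George et al. (2025) and Urfin et al. (2026) compute the losses of random feature models at a fixed noise level. Wang et al. (2026) study the sampling map of linear denoisers, and Cui et al. (2025) that of autoencoders with boundedly many hidden units. Latourelle-Vigeant et al. (2026) obtain the generated distribution for inner-product kernels, with a noise-averaged loss and a separate model at each noise level. That distribution is Gaussian, and they point to anisotropic architectures and low-dimensional data as ways past this barrier.

We work with such architectures and data, and prove four things.

1. **One model samples the whole ensemble.** The distribution generated by a single trained model converges to the ensemble average, and the Gaussian description of that average becomes exact (Theorem 3.1). This holds for feature maps of any fixed depth, and the variance need not be small.
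2. **The V-kernel is self-consistent.** The model's own variance acts as additional target noise (Theorem 4.1). Vastola's formula is the leading term of the resulting equation when features are few.
3. **The objective decides between copying and generalizing.** A two-layer network memorizes under $J_0$ and fills every gap under $J_1$. The difference persists as the time cutoff tends to zero (Theorem 5.1).
4. **The inductive bias can be computed.** For gated models, a random walk on the training set determines the spread around each example (Proposition 6.1 and Theorem 6.2).

Like Vastola, we use "generalization" for the way samples differ from the training set. We make no claim about recovering a population distribution.

## 2 Preliminaries

**Data distribution.** Let $p_{data}$ be uniform on distinct examples $\mu_1,\dots,\mu_M\in\mathbb R^r$, where $\mathbb R^D=\mathbb R^r\times\mathbb R^{D-r}$. Every finite training set has this form with $r\le M$, and $M$ may be much larger than $r$. The examples and $r$ are fixed. The number $P$ of noise draws tends to infinity, and $D$ and the model may grow with it.

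**Forward/reverse diffusion.** The noisy input is $x=x_0+t\,\mathcal N(0,I_D)$ with $x_0\sim p_{data}$. The time $t$ is drawn from a fixed continuous positive probability density on $(0,T]$, conditioned on $t\ge\epsilon$. Write
$$x=(y,tz),\qquad u=(y,t)\in U:=\mathbb R^r\times[\epsilon,T].$$
Then $z$ is standard normal and independent of $(x_0,u)$, as in Chen et al. (2023). Let $\pi_m(u)\propto e^{-|y-\mu_m|^2/2t^2}$ be the posterior probability of $\mu_m$. The exact denoiser and the target covariance are
$$f_\star(u)=\sum_m\pi_m(u)\mu_m,\qquad C(u)=\operatorname{Cov}(x_0\mid u).$$

A denoiser $f$ defines the score estimate $(f-x)/t^2$ and the PF-ODE $dx/dt=(x-f)/t$. The denoisers we train take values in $\mathbb R^r$, because their targets do. With $\tau=\log(T/t)$, the PF-ODE is therefore
$$\frac{dy}{d\tau}=f(u,z)-y,\qquad \frac{dz}{d\tau}=0. \tag{1}$$
The seed consists of a standard normal $z$ and an independent $y_T$ with a fixed positive density, for example $\mathcal N(0,T^2I_r)$. We call $y_\epsilon$ the sample. The remaining component $\epsilon z$ is the same for every model.

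**Denoising score matching.** The model is $f(u,z)=W^\top\phi(u,z)$, with a feature map $\phi$ into $\mathbb R^F$. We allow $F=\infty$, meaning $\ell^2$, which covers kernel machines. Draw $P$ independent triples $(x_0^{(i)},u_i,z_i)$, and let $\Phi$ have rows $\phi_i=\phi(u_i,z_i)$. The target matrix $Y$ has rows $x_0^{(i)}$ under $J_1$ and rows $f_\star(u_i)$ under $J_0$. These are Vastola's two objectives in denoiser form.

Fix $\lambda>0$ and use one of three training rules.

- *Ridge regression:* $W=(\Phi^\top\Phi+\lambda)^{-1}\Phi^\top Y$.
- *Gradient flow* on $\frac12\|\Phi W-Y\|_F^2$, started at zero and run for time $1/\lambda$.
- *Averaged SGD:* start at zero, take one step of size $1/\lambda$ on each triple, and average the $P$ iterates. Here we require $\lambda\ge\sup\|\phi\|^2$.

Let $f_0,f_1$ be the denoisers trained on $J_0,J_1$, and let $q_0,q_1$ be the laws of their samples. These laws depend on the training run. The *inputs* are the pairs $(u_i,z_i)$. Following Vastola, $[q_1]$ is the average of $q_1$ over the targets given the inputs.

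**Assumption 1 (Regular features).** There are constants $L,c_0>0$ and a number $N\ge P^{c_0}$ such that
$$\|\phi\|\le L,\qquad \|\phi(u,z)-\phi(u',z')\|\le L|u-u'|+\frac{L}{\sqrt N}|z-z'|.$$

This holds with $N=F$ for a network of any fixed depth, with Lipschitz activations and $F$ bounded outputs scaled by $F^{-1/2}$, whose weight matrices have bounded operator norm. The first-layer weights on $u$ may even have norm $O(\sqrt F)$. Low-rank spikes of this kind are a standard model of learned features (Ba et al., 2022).

**Assumption 2 (Expressive features).** There are deterministic weights $W_\star$ with
$$\|W_\star\|_F^2+P\,\mathbb E\,|W_\star^\top\phi_1-f_\star(u_1)|^2\le P^{o(1)}.$$

In other words, the model is able to memorize. Sections 5 and 6 give examples that satisfy both assumptions for every training set.

## 3 Approach: treating the seed as an ensemble index

Each training rule has the form $W=S^\top Y$, where $S$ depends only on the inputs. The effect of target noise is therefore
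$$\xi(u,z):=f_1-f_0=\sum_{i=1}^P w_i(u,z)\,e_i,\qquad w=S\phi,\qquad e_i=x_0^{(i)}-f_\star(u_i). \tag{2}$$
By (1), a trajectory sees only the field $\xi(\cdot,z)$ for its own value of $z$. There are two ways to make this field random. We can fix $z$ and redraw the $e_i$, which gives Vastola's ensemble. Or we can fix the $e_i$ and redraw $z$, which is what the user of one model does. We will show that the two agree.

Define
$$V_P(u,u')=\mathbb E\big[\xi(u,z)\xi(u',z)^\top\mid\text{inputs}\big]=\sum_i C(u_i)\,\mathbb E_z[w_i(u,z)w_i(u',z)]. \tag{3}$$
Up to the factor $1/(tt')$, this is Vastola's V-kernel averaged over $z$.

Call a kernel $V$ *regular* if it is the covariance of a centered Gaussian field $G:U\to\mathbb R^r$ with
$$\mathbb E|G(u)|^2\le c,\qquad \mathbb E|G(u)-G(u')|^2\le c|u-u'|^2.$$
The kernels $V_P$ are regular with a common constant. For regular $V$, the *effective ODE*
$$\frac{dy}{d\tau}=f_\star(u)-y+G(u),\qquad G\sim\mathcal N(0,V)\text{ independent of }y_T, \tag{4}$$
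is well posed (Appendix B). Let $q_V$ be the law of its sample. Let $q_\star$ be the memorizing law obtained when $G=0$. We write $d_{BL}$ for the bounded Lipschitz distance, and give fields the topology of locally uniform convergence.

**Theorem 3.1 (One model samples the whole ensemble).** *Suppose Assumption 1 holds, and use any of the three training rules. The following limits hold in probability over the training run.*

*(a) For the trained model, the law of the field $\xi(\cdot,z)$ over the seed $z$ satisfies*
$$d_{BL}\big(\operatorname{Law}_z\,\xi(\cdot,z),\ \mathcal N(0,V_P)\big)\to0.$$

*(b) If Assumption 2 also holds, then*
$$d_{BL}(q_0,q_\star)\to0,\qquad d_{BL}(q_1,q_{V_P})\to0,\qquad d_{BL}(q_1,[q_1])\to0.$$
*The same holds for the joint law of the trajectory and the denoiser's values along it. In particular, it holds after a final denoising step.*

See Appendices A and B for the proof. It uses the decomposition
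$$\phi=\psi+\zeta,\qquad \psi(u)=\mathbb E_z\,\phi(u,z),\qquad \Sigma(u,u')=\mathbb E_z\big[\zeta(u,z)\zeta(u',z)^\top\big].$$
The part $\psi$ depends on finitely many variables, so the noise it carries averages out over the $P$ draws. All surviving noise is carried by $\zeta$, which is nearly orthogonal for independent seeds. A central limit theorem in the $e_i$ then shows that two seeds see independent Gaussian fields. This forces the law over seeds to concentrate. The last step is the two-copy argument that Diaconis & Freedman (1984) used for random projections.

The high dimension is essential. If $D$ is fixed and the features are uniformly bounded and Lipschitz in $(x,t)$, we may take $r=D$. Then $\zeta=0$ and $V_P\to0$. For such models and these training rules, target noise has no limiting effect.

## 4 The V-kernel solves a self-consistent equation

We now compute $V_P$ for ridge regression in the proportional regime, where Assumption 1 holds with $N=P$. Let $v$ have the law of $u_1$, and write $\Sigma(u)=\Sigma(u,u)$.

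**Theorem 4.1 (Exact V-kernel).** *Suppose Assumption 1 holds with $N=P$, and train by ridge regression. There is a unique nonnegative function $\delta$ on $U$ with*
$$\delta(u)=\operatorname{tr}\big(\Sigma(u)\bar Q\big),\qquad \bar Q=\Big(\lambda+P\,\mathbb E_v\frac{\Sigma(v)}{1+\delta(v)}\Big)^{-1}. \tag{5}$$
*Set*
$$k(u,u';v)=\frac{P\operatorname{tr}\big(\bar Q\,\Sigma(u,u')\,\bar Q\,\Sigma(v)\big)}{(1+\delta(v))^2}.$$
*The equation*
$$V(u,u')=\mathbb E_v\Big[k(u,u';v)\,\big(C(v)+V(v,v)\big)\Big] \tag{6}$$
*has a unique bounded solution, and this solution is regular. Moreover, $V_P-V\to0$ locally uniformly in probability. Under Assumption 2, it follows that $d_{BL}(q_1,q_V)\to0$ in probability.*

Equations (4)–(6) determine the learned distribution from the training set and the feature map, with no remaining training randomness. The proof is in Appendix C. It follows the leave-one-out method of Silverstein & Bai (1995), with a contraction argument of the kind used by Louart & Couillet (2021).

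If we drop $\lambda$, $\delta$ and the term $V(v,v)$, equation (6) becomes Proposition 5.1 of Vastola (2025) for the features $\zeta$. The last two matter whenever $F/P$ is not small. In the first example of Section 6, with $\kappa=F/P<1$ and vanishing ridge, they change the variance factor from $\kappa$ to $\kappa/(1-\kappa)$.

## 5 Noisy targets generalize where exact targets memorize

At a fixed cutoff $\epsilon$, even $q_\star$ has a positive density. A meaningful separation of the two objectives must therefore survive the limit $\epsilon\to0$. From now on, assume that the examples affinely span $\mathbb R^r$, with $r\ge1$.

Consider the two-layer network with random Fourier features (Rahimi & Recht, 2007)
$$\phi(u,z)_j=F^{-1/2}\cos(\alpha_j\cdot u+b_j\cdot z+\theta_j). \tag{7}$$
All first-layer parameters are independent. The $\theta_j$ are uniform phases, the $b_j$ are uniform unit vectors, and the $\alpha_j$ have density $\nu(\alpha)\propto(1+|\alpha|^2)^{-(r+2)}$. These features depend on the data subspace but not on the examples.

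Define a model's *copy rate at radius $d$* by stopping its sampler at a log-uniform time in $[\epsilon,2\epsilon]$. The copy rate is the probability that $y$ is then within distance $d$ of the training set.

**Theorem 5.1 (Separation of the two objectives).** *Let $F/P$ and $D/P$ converge to positive finite limits, and train (7) by ridge regression or averaged SGD. Each bound below holds for all sufficiently small $\epsilon$, with probability tending to one as $P\to\infty$.*

*(a) For every $\beta,d>0$, the copy rate of $f_0$ at radius $d$ is at least $1-\beta$.*

*(b) For every $\beta>0$ there is $d>0$, independent of $\epsilon$, such that the copy rate of $f_1$ at radius $d$ is at most $\beta$.*

*(c) For every nonempty open $O\subset\mathbb R^r$ there is $c_O>0$, independent of $\epsilon$, such that $q_1(O)\ge c_O$.*

See Appendices D and E. The two models share their architecture, inputs and optimizer, so target noise is the only difference between them. The SGD case shows that the effect does not require reusing noise draws.

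## 6 Consequences and examples

**A solvable family.** Let $\omega_1,\dots,\omega_n:U\to[0,1]$ be gates with $\sum_b\omega_b=1$, $\mathbb E\,\omega_b(v)=1/n$, and $\sqrt{\omega_b}$ Lipschitz. Let $h$ be a bounded Lipschitz function with mean zero and variance one under $\mathcal N(0,1)$. Choose $n$ disjoint blocks of $F/n$ coordinates of $z$, and let $\chi_b(z)$ apply $\sqrt{n/F}\,h$ to each coordinate in block $b$. Take
$$\phi=\big(\psi(u),\ \sqrt{\omega_1(u)}\,\chi_1(z),\ \dots,\ \sqrt{\omega_n(u)}\,\chi_n(z)\big).$$
Here $\psi$ is any fixed bounded Lipschitz map whose span contains the coordinates of $f_\star$, such as $(\pi_m)_m$. In this section $F$ counts only the features that depend on $z$. We train by ridge regression with $F/P\to\kappa\in(0,\infty)$.

Let $\delta>0$ solve $1/\delta=\lambda+1/(\kappa(1+\delta))$, and define
$$\rho=\frac{\delta^2}{\kappa(1+\delta)^2}\in(0,1),\qquad C_b=n\,\mathbb E[\omega_b(v)C(v)],\qquad \Pi_{bb'}=n\,\mathbb E[\omega_b(v)\omega_{b'}(v)].$$
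The matrix $\Pi$ is symmetric and stochastic. As $\lambda\to0$, we have $\rho\to\min(\kappa,1/\kappa)$.

**Proposition 6.1 (V-kernel of gated models).** *The limiting field is $G(u)=\sum_b\sqrt{\omega_b(u)}\,G_b$, where the $G_b\sim\mathcal N(0,\Gamma_b)$ are independent and*
$$\Gamma_b=\rho\sum_{b'}\big[(I-\rho\Pi)^{-1}\big]_{bb'}\,C_{b'}. \tag{8}$$

**Theorem 6.2 (Learned distribution at vanishing cutoff).** *Let $P\to\infty$ and then $\epsilon\to0$, and evaluate $C_b$ and $\Pi$ at $\epsilon=0$.*

*(a) With a single gate, $q_1$ converges to a law with an almost everywhere positive density. If $X$ has this law and $\mu(X)$ is its nearest training example, then*
$$X-\mu(X)\sim\mathcal N\Big(0,\ \frac{\rho}{1-\rho}\,\mathbb E\,C(v)\Big).$$

*(b) With the gates $\omega_m=\pi_m$, every limit point of $q_1$ is within total variation distance $o(1)$, as $\rho\to0$, of*
$$\sum_m p_m\,\mathcal N(\mu_m,\Gamma_m).$$
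*Here $p_m$ is the probability that the exact flow ends at $\mu_m$.*

See Appendix F for the proofs.

**Novelty peaks at the interpolation threshold.** In part (a), the mean squared distance to the training set is $\frac{\rho}{1-\rho}\operatorname{tr}\mathbb E\,C(v)$. For vanishing ridge, the prefactor is $\kappa/(1-\kappa)$ when $\kappa<1$ and $1/(\kappa-1)$ when $\kappa>1$. This is the double descent curve of least squares variance (Hastie et al., 2022), which now measures how far samples fall from the training set.

**Diversity comes from the normal seed.** In part (a), a fixed value of $G$ almost surely produces one of at most $M$ outputs. An ensemble with one $G$ per training run would have the same V-kernel and the same average, but each member would be atomic. A single model has a density because each seed supplies its own $G$.

**Local features adapt to the data.** In part (b), $\Pi_{mm'}$ is the probability that a posterior draw mistakes a noised $\mu_m$ for $\mu_{m'}$. Equation (8) sums local target covariances along a random walk with these transitions, discounted by $\rho$. An example that is rarely confused with others has a small $\Gamma_m$ and is nearly copied. Other examples are spread toward their neighbors, much as in manifold Parzen windows (Vincent & Bengio, 2002).

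## 7 Discussion

**Variance need not stay near boundaries.** Vastola (2025) locates the effect where $C$ is large, between examples. Equation (6) shows that shared weights move it elsewhere. For the network (7), $V(u,u)$ is bounded below everywhere. This includes training examples at small $t$, where $C$ is exponentially small. Hence his predictions that outliers are copied and that the data manifold is preserved depend on the architecture. The gates $\pi_m$ do copy outliers. The network (7) moves every example and fills the whole affine hull, even when the data lie on a curve.

**Relation to negative results in high dimension.** We keep the diameter of the data comparable to the noise levels used in training, so a positive fraction of targets is ambiguous. In the scaling of Latourelle-Vigeant et al. (2026), that fraction vanishes. The generalizing networks of Bertrand et al. (2025) do not fit the exact field, so they fall outside Assumption 2. Our results are consistent with both papers. They show that neither high ambient dimension nor noiseless targets at small $t$ rule out generalization through variance.

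**Same distribution, different samples.** The central limit theorem in Appendix B holds conditionally on $z$. Two independently trained ridge models therefore sample the same law, but apply asymptotically independent perturbations to a shared seed. Novelty that different models reproduce seed by seed (Kadkhodaie et al., 2024) must have another source.

**Limitations.** The data dimension $r$ is fixed, the features are frozen, and the sampler is deterministic. Our models predict the clean sample and see the normal component divided by $t$. This is the form that the preconditioning of Karras et al. (2022) takes when the data variance per coordinate tends to zero, as it does here. The choice matters, since a parameterization that multiplies a bounded error by $t$ suppresses it as $t\to0$. Finally, we always take $P\to\infty$ before $\epsilon\to0$ or $\lambda\to0$.

# Appendix

Throughout, $c$ is a positive constant that may change from line to line and does not depend on $P$, $D$ or $F$. Unmarked matrix norms are operator norms. We write $R=\max_m|\mu_m|$, $H=\Phi^\top\Phi$ and $Q=(H+\lambda)^{-1}$.

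We use three standard facts (Boucheron et al., 2013).

- An $\ell$-Lipschitz function of a standard normal vector has variance at most $\ell^2$.
- Such a function deviates from its mean by more than $a$ with probability at most $2e^{-a^2/2\ell^2}$.
- A function of $P$ independent variables that changes by $O(1/P)$ when one variable is replaced has variance $O(1/P)$ (Efron–Stein).

The first fact and Assumption 1 give
$$\|\Sigma(u,u')\|\le L^2/N,\qquad \operatorname{tr}\Sigma(u)\le L^2. \tag{9}$$

## A Exact targets reproduce the exact denoiser

**Lemma A.1.** *Uniformly for $u$ in a compact subset of $U$, we have $\mathbb E\,\psi(u)^\top Q\psi(u)\le cP^{-2/(r+3)}$.*

*Proof.* The optimal value of a ridge problem gives the identity
$$\psi^\top Q\psi=\min_{a\in\mathbb R^P}\Big\{|a|^2+\lambda^{-1}\|\psi-\Phi^\top a\|^2\Big\}.$$
For $h\le1$, let $p_h=\Pr(|u_1-u|\le h)$. The density of $u_1$ is continuous and positive, so $p_h\ge ch^{r+1}$. Take $a_i=\mathbf 1\{|u_i-u|\le h\}/(Pp_h)$. Then $\mathbb E|a|^2=1/(Pp_h)$.

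The vector $\Phi^\top a$ is a sum of independent terms. Its mean is within $Lh$ of $\psi(u)$, and its total variance is at most $L^2/(Pp_h)$. The expected minimum is therefore at most $c\,(h^2+P^{-1}h^{-r-1})$. Choose $h=P^{-1/(r+3)}$. ∎

**Lemma A.2.** *Let $A=I-S^\top\Phi$. For each training rule, $\|S\|\le c$ and $\|A\|\le1$. Uniformly for $u$ in a compact set,*
$$\mathbb E\big[\|S\psi(u)\|^2+\|A^\top\psi(u)\|^2\big]\le cP^{-1/(r+3)}.$$

*Proof.* For ridge regression and gradient flow, $S=\Phi g(H)$, with $g(s)=1/(s+\lambda)$ and $g(s)=(1-e^{-s/\lambda})/s$ respectively. In both cases
$$0\le g(s)\le\frac2{s+\lambda},\qquad 0\le1-sg(s)\le\frac{\lambda}{s+\lambda}.$$
Hence $S^\top S\preceq4Q$ and $AA^\top\preceq\lambda Q$, and Lemma A.1 applies.

For SGD we use the usual expansion of the averaged iterate (cf. Bach & Moulines, 2013). Put $\eta=1/\lambda$ and $\Xi_k=I-\eta\phi_k\phi_k^\top$, so that $0\preceq\Xi_k\preceq I$. The $k$-th iterate is $S_k^\top Y$, where $S_0=0$ and
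$$S_k^\top=\Xi_kS_{k-1}^\top+\eta\,\phi_k\mathbf e_k^\top.$$
Here $\mathbf e_k$ is the $k$-th basis vector of $\mathbb R^P$. The rows of $S_k$ beyond the $k$-th vanish, so
$$S_k^\top S_k=\Xi_kS_{k-1}^\top S_{k-1}\Xi_k+\eta^2\phi_k\phi_k^\top.$$
Since $\Xi_k^2\preceq\Xi_k$, induction gives $S_k^\top S_k\preceq\eta I$. Also $A_k:=I-S_k^\top\Phi=\Xi_k\cdots\Xi_1$. The norm bounds follow because $S$ and $A$ are the averages of the $S_k$ and the $A_k$.

Let $\bar H=\mathbb E\,\phi_1\phi_1^\top$. For $j\le k$, independence gives
$$\mathbb E[S_k^\top S_j]=(I-\eta\bar H)^{k-j}\,\mathbb E[S_j^\top S_j],\qquad \mathbb E[A_kA_j^\top]=(I-\eta\bar H)^{k-j}\,\mathbb E[A_jA_j^\top].$$
Expanding the two squared averages, we bound the expectation in the lemma by
$$\frac cP\sum_{n<P}\|(I-\eta\bar H)^n\psi\|\le c\,\big(\psi^\top(\lambda+P\bar H)^{-1}\psi\big)^{1/2}.$$
This inequality uses Cauchy–Schwarz and the bound $P^{-1}\sum_{n<P}(1-s)^{2n}\le2/(1+Ps)$ on $[0,1]$. Operator convexity of the inverse gives $(\lambda+P\bar H)^{-1}\preceq\mathbb E\,Q$, and Lemma A.1 finishes the proof. ∎

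**Lemma A.3.** *Under Assumptions 1 and 2, $f_0(\cdot,z)\to f_\star$ locally uniformly, in probability over the inputs and $z$.*

*Proof.* Write the exact targets as $\Phi W_\star+\Delta$. The trained weights satisfy
$$W-W_\star=S^\top\Delta-AW_\star.$$
Fix $\gamma>0$. By Assumption 2 and Markov's inequality, the event $E=\{\|\Delta\|_F+\|W_\star\|_F\le P^\gamma\}$ has probability tending to one.

Let $K$ be a closed ball times $[\epsilon,T]$. On $E$ we have $\|W\|_F\le cP^\gamma$, so $f_0(\cdot,z)-f_\star$ is $cP^\gamma$-Lipschitz on $K$. Decompose
$$f_0-f_\star=(W_\star^\top\phi-f_\star)+(\Delta^\top S\psi-W_\star^\top A^\top\psi)+(W-W_\star)^\top\zeta.$$
Apply Assumption 2, Lemma A.2 and (9) to the three terms. The density of $u_1$ is bounded below on $K$, so
$$\mathbb E\Big[\mathbf 1_E\int_K|f_0-f_\star|^2\,du\Big]\le cP^{2\gamma}\big(P^{-1/(r+3)}+N^{-1}\big).$$

Fix $a>0$. If $E$ holds and $\sup_K|f_0-f_\star|\ge a$, the Lipschitz bound makes the integral at least $c_aP^{-\gamma(r+1)}$. Choose $\gamma$ with $(r+3)\gamma<\min\{1/(r+3),c_0\}$ and apply Markov's inequality. ∎

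## B One model samples the whole ensemble: details

### B.1 The effective ODE

Let $\mathcal R$ be the set of regular kernels with a fixed constant. Its members are uniformly bounded and Lipschitz, so $\mathcal R$ is compact under locally uniform convergence. Kolmogorov's criterion shows that the corresponding Gaussian laws are tight. Hence $V\mapsto\mathcal N(0,V)$ is weakly continuous on $\mathcal R$.

**Lemma B.1.** *If $V$ is regular, then (4) almost surely has a unique solution on $[\epsilon,T]$ for every $y_T$. Suppose continuous random fields $G_P$, independent of $y_T$, converge in law to $G$ and also give unique global solutions. Then the pairs (field, trajectory) converge in law.*

*Proof.* By Dudley (1973), $G$ almost surely has modulus of continuity $O(h\sqrt{\log(1/h)})$ on compact sets. The reciprocal of this modulus is not integrable at zero, so Osgood's criterion gives uniqueness.

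The suprema of $|G|$ over unit cubes have uniformly bounded moments of every order. By Borel–Cantelli, $G$ grows at most linearly, so solutions exist on the whole interval.

By Skorokhod's theorem, we may assume $G_P\to G$ locally uniformly almost surely. When continuous vector fields converge locally uniformly and the limiting initial value problem has a unique solution, the solutions converge uniformly (Hartman, 1964, Theorem II.3.2). ∎

In particular, $V\mapsto q_V$ is continuous on the compact set $\mathcal R$, and hence uniformly continuous.

### B.2 Proof of Theorem 3.1(a)

Given the inputs, the $e_i$ in (2) are independent and centered, with covariances $C(u_i)$ and $|e_i|\le2R$. Lemma A.2 gives
$$|w(u,z)|\le c,\qquad |w(u,z)-w(u',z)|\le c|u-u'|.$$
Thus all $V_P$ lie in one set $\mathcal R$. By Hoeffding's inequality, for every $p$,
$$\mathbb E\big[|\xi(u,z)-\xi(u',z)|^p\mid\text{inputs},z\big]\le c_p|u-u'|^p.$$
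The fields $\xi(\cdot,z)$ are therefore tight along every sequence of inputs.

**Reduction to fixed inputs.** By Lemma A.2, every subsequence has a further subsequence along which, almost surely, $S\psi(u)\to0$ for all $u$ in a countable dense set. Equicontinuity extends this to all $u$. Fix such a sequence of inputs. By bounded convergence, it suffices to prove the claim conditionally on them. By compactness of $\mathcal R$, we may also assume $V_P\to V$.

**Two seeds see independent Gaussian fields.** Let $z^1,z^2$ be independent seeds, and fix $a,b\in\mathbb R^r$ and $u,u'\in U$. Given the seeds, the covariance of $a\cdot\xi(u,z^j)$ and $b\cdot\xi(u',z^k)$ is
$$\phi(u,z^j)^\top S^\top\operatorname{diag}\big(a^\top C(u_i)b\big)\,S\,\phi(u',z^k).$$
This is a $cN^{-1/2}$-Lipschitz function of $(z^1,z^2)$, so its variance is $O(1/N)$. If $j=k$, its mean is $a^\top V_P(u,u')b$. If $j\ne k$, its mean has absolute value at most $c\|S\psi(u)\|\,\|S\psi(u')\|$, which tends to zero.

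Each $w_i(u,\cdot)$ is $cN^{-1/2}$-Lipschitz, with mean $(S\psi(u))_i$. Gaussian concentration and a union bound give, with probability tending to one,
$$\max_i|w_i(u,z^j)|\le\|S\psi(u)\|+c\sqrt{\log P/N}\longrightarrow0.$$

Given the seeds, any finite collection of values of the two fields is a sum of independent centered vectors. We have shown that these vectors are uniformly small and that the total covariance converges, both in probability. Lindeberg's theorem and tightness yield
$$\big(\xi(\cdot,z^1),\ \xi(\cdot,z^2)\big)\Longrightarrow\mathcal N(0,V)\otimes\mathcal N(0,V). \tag{10}$$

**Concentration of the law.** Let $h$ be a bounded continuous functional of the field. Put $Z_P=\mathbb E_z\,h(\xi(\cdot,z))$, which is a function of the targets. By (10),
$$\mathbb E Z_P\to\mathbb E\,h(G),\qquad \mathbb E Z_P^2=\mathbb E\big[h(\xi(\cdot,z^1))\,h(\xi(\cdot,z^2))\big]\to\big(\mathbb E\,h(G)\big)^2.$$
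Hence $Z_P\to\mathbb E\,h(G)$ in probability. The space of fields is Polish, so countably many $h$ determine weak convergence. Therefore $\operatorname{Law}_z\,\xi(\cdot,z)\to\mathcal N(0,V)$ in probability. Since $\mathcal N(0,V_P)$ has the same limit, part (a) follows. ∎

### B.3 Proof of Theorem 3.1(b)

We have $f_1-f_\star=\xi+(f_0-f_\star)$. By part (a) and Lemma A.3, the distance between $\operatorname{Law}_z(f_1-f_\star)$ and $\mathcal N(0,V_P)$ tends to zero in probability. Pass to a subsequence on which this holds almost surely, and fix a realization.

Every further subsequence has one along which $V_P$ converges to some $V\in\mathcal R$. Along it, Lemma B.1 shows that $q_1$ and $q_{V_P}$ both converge to $q_V$. Thus $d_{BL}(q_1,q_{V_P})\to0$. The same argument with the zero kernel handles $q_0$.

The kernel $V_P$ depends only on the inputs, so convexity gives
$$d_{BL}([q_1],q_{V_P})\le\mathbb E\big[d_{BL}(q_1,q_{V_P})\mid\text{inputs}\big]\to0.$$
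Lemma B.1 concerns the field and trajectory jointly, so it also gives the last assertion. ∎

## C The self-consistent V-kernel: details

Here $N=P$. Fix $u_*,u_*'\in U$, and let $B$ be the symmetric part of $P\,\Sigma(u_*,u_*')$. By (9), $\|B\|\le L^2$. We will recover $V_P(u_*,u_*')$ by perturbing the ridge in the direction $B$. For $0\le s\le\lambda/(2L^2)$, put
$$\Lambda_s=\lambda+sB\succeq\lambda/2,\qquad Q_s=(H+\Lambda_s)^{-1}.$$

### C.1 The fixed point equations

For measurable $g\ge0$, define
$$\bar Q_s[g]=\Big(\Lambda_s+P\,\mathbb E_v\frac{\Sigma(v)}{1+g(v)}\Big)^{-1},\qquad (\mathcal T_sg)(u)=\operatorname{tr}\big(\Sigma(u)\bar Q_s[g]\big).$$
The values of $\mathcal T_sg$ lie in $[0,\ell]$, where $\ell=2L^2/\lambda$. On functions with this range, use the complete metric $\sup_u\big|\log\frac{1+g}{1+g'}\big|$. It is equivalent to the sup norm.

If $g$ and $g'$ are at distance $a$, then $\bar Q_s[g]\preceq e^a\bar Q_s[g']$. Hence $\mathcal T_sg\le e^a\mathcal T_sg'$, and the same holds with $g$ and $g'$ exchanged. On $(0,\ell]$, the derivative of $\log(1+x)$ with respect to $\log x$ is at most $\vartheta=\ell/(1+\ell)<1$. So $\mathcal T_s$ is a $\vartheta$-contraction.

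Let $\delta_s$ be its fixed point, and put $\bar Q_s=\bar Q_s[\delta_s]$. At $s=0$ these are $\delta$ and $\bar Q$, so (5) has a unique solution. Since $\|\mathcal T_s\delta-\delta\|_\infty\le cs$, contraction also gives
$$\|\delta_s-\delta\|_\infty+\|\bar Q_s-\bar Q\|\le cs. \tag{11}$$

Next define the positive operator $(\mathcal Kg)(u)=\mathbb E_v[k(u,u;v)g(v)]$. By (5),
$$\mathcal K(1+\delta)(u)=\operatorname{tr}\big(\Sigma(u)\bar Q(\bar Q^{-1}-\lambda)\bar Q\big)\le\delta(u)\le\vartheta\,(1+\delta(u)).$$
Thus $(I-\mathcal K)^{-1}=\sum_{j\ge0}\mathcal K^j$ is bounded in sup norm, uniformly in $P$.

On the diagonal, (6) says that $C(v)+V(v,v)=((I-\mathcal K)^{-1}C)(v)$. This determines $V$ uniquely, and shows that $V(v,v)$ is bounded and positive semidefinite. Finally,
$$k(u,u';v)=\mathbb E_z\Big[\zeta(u,z)^\top\frac{P\bar Q\Sigma(v)\bar Q}{(1+\delta(v))^2}\,\zeta(u',z)\Big],$$
and the middle operator is bounded and positive semidefinite. Hence $V$ is regular, uniformly in $P$.

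### C.2 Leaving out one sample

We claim that, for fixed $s$,
$$\mathbb E\,\Big|\phi_1^\top Q_s\phi_1-\frac{\delta_s(u_1)}{1+\delta_s(u_1)}\Big|\to0. \tag{12}$$
Let $Q'$ be $Q_s$ with the first sample removed. Put $a=\phi_1^\top Q'\phi_1$ and $g(u)=\mathbb E\operatorname{tr}(\Sigma(u)Q')$.

Given $Q'$ and $u_1$, the variable $a$ is a $cP^{-1/2}$-Lipschitz function of $z_1$. Its conditional mean is
$$\psi(u_1)^\top Q'\psi(u_1)+\operatorname{tr}(\Sigma(u_1)Q').$$
The first term tends to zero in $L^1$. This follows from Lemma A.1, with ridge $\lambda/2$ and $P-1$ samples, and from bounded convergence in $u_1$. For the second term, replacing one sample changes $Q'$ by a bounded operator of rank at most two. By (9), the trace changes by $O(1/P)$. Efron–Stein now gives
$$\mathbb E\,|a-g(u_1)|\to0. \tag{13}$$

Write $\tilde Q=\bar Q_s[g]$ and $Z=P\Sigma(u)$, so that $\|Z\|\le L^2$. The resolvent identity, exchangeability, and the formula $Q_s\phi_1=Q'\phi_1/(1+a)$ give
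$$\mathbb E\operatorname{tr}\big(\Sigma(u)(Q_s-\tilde Q)\big)=\mathbb E\,\frac{\operatorname{tr}(ZQ_s\Sigma(v)\tilde Q)}{1+g(v)}-\mathbb E\,\frac{\phi_1^\top\tilde QZQ'\phi_1}{1+a},$$
where $v$ is independent of the training inputs.

On the left, and in the first term on the right, replacing $Q_s$ by $Q'$ costs $O(1/P)$. In the last term, (13) lets us replace $a$ by $g(u_1)$. Averaging that term's numerator over $z_1$ then gives
$$\operatorname{tr}\big(ZQ'\Sigma(u_1)\tilde Q\big)+\psi(u_1)^\top\tilde QZQ'\psi(u_1).$$
The trace cancels the first term on the right, since $u_1$ is independent of $Q'$. The remainder is at most $c\,(\psi(u_1)^\top Q'\psi(u_1))^{1/2}$ in absolute value, so it vanishes in $L^1$.

These error bounds depend on $u$ only through (9). Therefore $\|g-\mathcal T_sg\|_\infty\to0$, and contraction gives $\|g-\delta_s\|_\infty\to0$. Since $\phi_1^\top Q_s\phi_1=a/(1+a)$, this and (13) prove (12).

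### C.3 Proof of Theorem 4.1

For ridge regression, $S=\Phi Q$. By Lemma A.2, the contribution of $\psi$ to (3) vanishes in probability. Also $Q-Q_s=sQBQ+O(s^2)$. For fixed $s>0$, equation (12) and Chebyshev's inequality give
$$\begin{aligned}
V_P(u_*,u_*')&=\frac1P\sum_iC(u_i)\,\phi_i^\top QBQ\phi_i+o(1)\\
&=\frac1P\sum_iC(u_i)\,\frac{\phi_i^\top(Q-Q_s)\phi_i}{s}+O(s)+o(1)\\
&=\mathbb E_v\,\frac{C(v)\,h_s(v)}{(1+\delta(v))(1+\delta_s(v))}+O(s)+o(1).
\end{aligned}$$
Here $h_s=(\delta-\delta_s)/s$, and the $o(1)$ terms vanish in probability.

The resolvent identity for $\bar Q-\bar Q_s$ reads
$$h_s(u)=\operatorname{tr}\big(\Sigma(u)\bar QB\bar Q_s\big)+P\,\mathbb E_v\,\frac{\operatorname{tr}\big(\Sigma(u)\bar Q\Sigma(v)\bar Q_s\big)\,h_s(v)}{(1+\delta(v))(1+\delta_s(v))}.$$
By (11), this says that $h_s=h_*+\mathcal Kh_s+O(s)$ in sup norm, where
$$h_*(v)=k(u_*,u_*';v)\,(1+\delta(v))^2.$$
Hence $h_s=(I-\mathcal K)^{-1}h_*+O(s)$.

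The operator $\mathcal K$ is symmetric for the pairing $\langle g,g'\rangle=\mathbb E_v[gg'/(1+\delta)^2]$. So, entry by entry and up to $O(s)+o(1)$,
$$V_P(u_*,u_*')=\big\langle C,(I-\mathcal K)^{-1}h_*\big\rangle=\big\langle(I-\mathcal K)^{-1}C,\,h_*\big\rangle=V(u_*,u_*').$$
Let $P\to\infty$ and then $s\to0$. Equicontinuity makes the convergence locally uniform. The claim about $q_1$ follows from Theorem 3.1 and the uniform continuity of $V\mapsto q_V$. ∎

## D The flow under a nearly constant perturbation

In this appendix we run (4) down to $t=0$.

**Lemma D.1.** *Let $\mathcal B$ be a closed ball with center $y_*$ and radius $2a$, all of whose points have $\mu$ as their unique nearest example. Put $g=y_*-\mu$. There is $t_0>0$ with the following property. If $|G-g|\le a/2$ on $\mathcal B$, then no solution leaves $\mathcal B$ at times $t\le t_0$. If $G\equiv g$, these solutions converge to $y_*$.*

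*Proof.* As $t\to0$, we have $f_\star\to\mu$ uniformly on $\mathcal B$. For small $t$, the velocity on $\mathcal B$ is therefore $y_*-y$ plus a vector of norm at most $a$. It points inward on the boundary. If $G\equiv g$, the extra vector tends to zero. ∎

**Lemma D.2.** *Let $G\equiv g$ be constant. For Lebesgue almost every $y_T$, the solution converges to a point $\mu+g$, where $\mu$ is a nearest example to $\mu+g$.*

The case $g=0$ is the known memorization result for the exact flow.

*Proof.* Trajectories satisfy $|y|\le\max(|y_T|,R+|g|)$. The velocity is $-\nabla_y\mathcal E$, where
$$\mathcal E(y,t)=\min_{\pi}\Big\{\tfrac12\sum_m\pi_m|y-\mu_m|^2+t^2\,\mathrm{KL}(\pi\,\|\,\text{uniform})\Big\}-g\cdot y$$
and the minimum is over probability vectors. This function is nondecreasing in $t$, so $d\mathcal E/d\tau\le-|\dot y|^2$. It is bounded below along the trajectory. Hence $\int_0^\infty|\dot y|^2\,d\tau<\infty$.

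Suppose $y(\tau_k)\to y_*$ with $\tau_k\to\infty$. There are then times in $[\tau_k,\tau_k+1]$ along which $y\to y_*$ and $\dot y\to0$. At these times $f_\star\to y_*-g$. So $y_*-g$ lies in the convex hull of the set $I$ of examples nearest to $y_*$.

For a given $I$, at most one point is equidistant from $I$ and lies in $g+\operatorname{aff}I$. Indeed, the difference of two such points is both parallel and orthogonal to $\operatorname{aff}I$. The limit set of the trajectory is therefore finite. It is also connected, so $y$ converges to some $y_*$.

Suppose $y_*-g$ is not an example. We have $f_\star=y-g+\dot y$ and $\operatorname{tr}C\ge\min_m|f_\star-\mu_m|^2$. Thus $\operatorname{tr}C$ is bounded below outside a set of times of finite measure. Since $\nabla_yf_\star=C/t^2$, the log-Jacobian of the flow is
$$\int_0^\tau\big(T^{-2}e^{2\tau'}\operatorname{tr}C-r\big)\,d\tau'\longrightarrow\infty.$$
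But the flow maps each bounded set injectively into a fixed bounded set, so the integral of its Jacobian over that set stays bounded. By Fatou's lemma, these initial values form a null set.

For almost every $y_T$, then, $y_*-g$ is an example $\mu$ in the convex hull of $I$. By convexity of the norm, $\mu$ is no farther from $y_*$ than the members of $I$, so it is a nearest example. ∎

## E The two-layer network: details

### E.1 The assumptions hold

With probability tending to one, the following are true (Vershynin, 2018).

- The average $F^{-1}\sum_j|\alpha_j|^2$ is bounded.
- The matrix with rows $b_j$ has bounded operator norm.
- The overlaps satisfy $\max_{j\ne k}|b_j\cdot b_k|\le c\sqrt{\log P/P}$.

The first two give Assumption 1 with $N=P$ and with $L$ independent of $\epsilon$.

For Assumption 2, multiply $f_\star$ by a smooth cutoff that equals one on $\{|y|\le\log P\}\times[\epsilon,T]$. This gives a compactly supported $\tilde f$ on $\mathbb R^{r+1}$, with $|\tilde f|\le R$ and with Sobolev norm $\|\tilde f\|_{H^{r+2}}$ polynomial in $\log P$. Write $\tilde f(u)=\int\hat f(\alpha)e^{i\alpha\cdot u}\,d\alpha$, and set
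$$a(\alpha,\theta)=2\operatorname{Re}\big(\hat f(\alpha)e^{-i\theta}\big)/\nu(\alpha).$$
Then $\tilde f(u)=\mathbb E[a(\alpha,\theta)\cos(\alpha\cdot u+\theta)]$ and $\mathbb E|a|^2\le c\|\tilde f\|_{H^{r+2}}^2$.

Let $W_\star$ have rows $\sqrt{e/F}\,a(\alpha_j,\theta_j)$. Since $\psi(u)_j=(eF)^{-1/2}\cos(\alpha_j\cdot u+\theta_j)$, the function $W_\star^\top\psi$ is a Monte Carlo estimate of $\tilde f$. Its mean squared error is at most $\mathbb E|a|^2/F$. By (9), the term $W_\star^\top\zeta$ contributes at most $c\|W_\star\|_F^2/P$. The region $|y|>\log P$ has probability smaller than any power of $P$.

Markov's inequality now gives Assumption 2 with probability tending to one. By passing to subsequences, we may treat the features as deterministic.

### E.2 The V-kernel is nondegenerate

Put $\varphi_j=\alpha_j\cdot u+\theta_j$. Mehler's formula gives
$$F\,\Sigma(u)_{jk}=e^{-1}\sum_{n\ge1}\frac{(b_j\cdot b_k)^n}{n!}\cos\Big(\varphi_j+\frac{n\pi}2\Big)\cos\Big(\varphi_k+\frac{n\pi}2\Big).$$
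Each term is positive semidefinite. For $n=3,4$ and large $P$, Gershgorin's theorem shows that the matrix $((b_j\cdot b_k)^n)_{jk}$ is at least $I/2$. Adding these two terms and using $\sin^2+\cos^2=1$, we obtain
$$P\,\Sigma(u)\succeq cI\qquad\text{for all }u. \tag{14}$$

Let $k_0(u,u')=\mathbb E\cos(\alpha\cdot(u-u'))$. By the law of large numbers,
$$\mathbb E_z\big[\phi(u,z)\cdot\phi(u',z)\big]\to\tfrac12k_0(u,u'),\qquad \operatorname{tr}\Sigma(u,u')\to\tfrac12(1-e^{-1})\,k_0(u,u').$$
We claim that $V_P$ approaches, in probability, the set of kernels satisfying
$$c_1k_0I_r\preceq V\preceq c_1^{-1}k_0I_r. \tag{15}$$
The order is that of positive semidefinite kernels, and $c_1>0$ does not depend on $\epsilon\le T/2$.

By compactness, it suffices to test the quadratic form $\sum_{j,k}a_j^\top V_P(u^j,u^k)a_k$ for finitely many fixed points $u^j$ and vectors $a_j$. The form is at most
$$R^2\|S\|^2\,\mathbb E_z\Big\|\sum_j\phi(u^j,z)a_j^\top\Big\|_F^2,$$
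which gives the upper bound.

For the lower bound, define
$$\Omega(v)=\sum_{j,k}\big(a_j^\top C(v)a_k\big)\,\Sigma(u^j,u^k).$$
This operator is positive semidefinite and has norm $O(1/P)$. Because the examples affinely span $\mathbb R^r$, we have $\mathbb E\,C(v)\succeq cI_r$ uniformly in $\epsilon\le T/2$. It is therefore enough to bound the quadratic form below by $c\,\mathbb E\operatorname{tr}\Omega(v)-o(1)$.

**Ridge regression.** This bound follows from Theorem 4.1, (14), and the inequalities $V(v,v)\succeq0$, $\bar Q\succeq(\lambda+L^2)^{-1}$ and $\delta\le L^2/\lambda$.

**Averaged SGD.** Let $s_i$ be the rows of $S$. Dropping the nonnegative contribution of $\psi$ leaves
$$\Theta=\sum_is_i^\top\Omega(u_i)s_i=\sum_{j,k}\operatorname{tr}\Big(\operatorname{diag}\big(a_j^\top C(u_i)a_k\big)\,S\,\Sigma(u^j,u^k)\,S^\top\Big).$$
By the recursion in Lemma A.2, replacing one input changes each $S_k$ by a bounded matrix of rank at most two. So $S$ changes by $O(1)$ in trace norm, as does the diagonal matrix. Hence $\Theta$ changes by $O(1/P)$, and it concentrates by Efron–Stein.

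Given the $i$-th input, $s_i$ has mean $E_i\phi_i$, where
$$E_i=\frac\eta P\sum_{n=0}^{P-i}(I-\eta\bar H)^n.$$
Jensen's inequality and (14) yield
$$\mathbb E\,\Theta\ge\frac cP\sum_i\operatorname{tr}\big(E_i^2\,\mathbb E\,\Omega(v)\big).$$

The map $\psi$ is bounded and Lipschitz, and the law of $v$ is fixed. For each $a>0$, therefore, $\psi(v)$ is within mean squared distance $a$ of a subspace whose dimension does not depend on $P$. It follows that $\mathbb E\,\psi(v)\psi(v)^\top$ has only $o(P)$ eigenvalues above $1/P$. By (9), the spectral projector $\mathsf P$ of $\bar H$ above $(L^2+1)/P$ has rank $o(P)$.

For $i\le P/2$, we have $E_i^2\succeq c(I-\mathsf P)$. Also $\operatorname{tr}(\mathsf P\,\mathbb E\,\Omega(v))=o(1)$. This proves the required bound.

### E.3 Proof of Theorem 5.1

Part (a) follows from Theorem 3.1 and Lemma D.2 with $g=0$. For (b) and (c), Theorem 3.1 and the portmanteau theorem reduce the claims to bounds for (4). These bounds must be uniform over small $\epsilon$ and over kernels satisfying (15).

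**Part (b).** Let $g_m=G(\mu_m,\epsilon)$. By (15), there are $a,a'>0$ such that $4a\le|g_m|\le a'$ for all $m$, with probability at least $1-\beta/4$.

Choose a small $d_0\le a$, and let $\mathcal B_m$ be the ball of radius $d_0$ around $\mu_m$. For small $\epsilon$, we have $|f_\star-\mu_m|\le a$ on $\mathcal B_m\times[\epsilon,2\epsilon]$. By Dudley's entropy bound, $d_0$ can be chosen so that $|G-g_m|\le a$ on all these sets with probability at least $1-\beta/4$.

On both events, the velocity inside $\mathcal B_m$ has component at least $a$ along $g_m$, and norm at most $a'+3a$. Let $d\le d_0/2$. Each visit to $\mathcal B_m$ spends at most $2d/a$ units of $\tau$ within distance $d$ of $\mu_m$. Leaving $\mathcal B_m$ from that distance takes at least $d_0/(2a'+6a)$ units.

The window $[\epsilon,2\epsilon]$ has length $\log2$ in $\tau$. The total time spent within distance $d$ of the training set is thus at most $cd$, with $c$ independent of $\epsilon$ and $d$. Taking $d$ small makes the copy rate less than $3\beta/4$.

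**Part (c).** Choose a ball $\mathcal B\subset O$ as in Lemma D.1, with its $a$, $g$ and $t_0$. For $G\equiv g$, the flow from $T$ to $t_0$ is a homeomorphism. So some ball of initial values, which has positive probability, arrives within $a$ of the center of $\mathcal B$.

By Grönwall's inequality, there are a compact set $K\supset\mathcal B$ and a number $a'\in(0,a/2]$ such that these initial values still reach $\mathcal B$ at time $t_0$ whenever
$$\sup_{K\times[\epsilon,T]}|G-g|\le a'. \tag{16}$$
By Lemma D.1, they then remain in $\mathcal B$ until time $\epsilon$.

It remains to bound the probability of (16) from below. Let $G^0$ be a Gaussian field on $\mathbb R^{r+1}$ with kernel $k_0I_r$. By (15), $G$ has the law of $\sqrt{c_1}\,G^0+G'$, where $G'$ is independent of $G^0$ and has kernel at most $c_1^{-1}k_0I_r$. Anderson's inequality (Bogachev, 1998) bounds the probability of (16) below by
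$$\Pr\Big(\sup_{K\times[0,T]}|\sqrt{c_1}\,G^0-g|\le\frac{a'}2\Big)\cdot\Pr\Big(\sup_{K\times[0,T]}|G^0|\le\frac{\sqrt{c_1}\,a'}2\Big).$$
The support of a centered Gaussian measure is the closure of its Cameron–Martin space. For $G^0$ that space is $H^{r+2}$, which contains every smooth compactly supported function. Both factors are therefore positive, and neither depends on $\epsilon$. ∎

## F Gated models: details

**Proof of Proposition 6.1.** Assumption 1 holds with $N=P$, and Assumption 2 holds with zero error. The gates $\pi_m$ are admissible. Indeed, $\mathbb E\,\pi_m(v)=1/M$, and the identities
$$\nabla_y\log\pi_m=\frac{\mu_m-f_\star}{t^2},\qquad \partial_t\log\pi_m=-\frac2t\Big(\log\pi_m-\sum_{m'}\pi_{m'}\log\pi_{m'}\Big)$$
show that $\sqrt{\pi_m}$ is Lipschitz on $U$.

By continuity, we may compute with $F/P=\kappa$. The operator $\Sigma(u,u')$ is block diagonal. It vanishes on the $\psi$ block and equals $\frac nF\sqrt{\omega_b(u)\omega_b(u')}\,I$ on block $b$. Substitution shows that the constant $\delta$ of Section 6 solves (5), with $\bar Q=\delta I$ on the gated blocks. Hence
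$$k(u,u';v)=\rho\,n\sum_b\sqrt{\omega_b(u)\omega_b(u')}\,\omega_b(v).$$
Equation (6) then gives
$$V(u,u')=\sum_b\sqrt{\omega_b(u)\omega_b(u')}\,\Gamma_b,\qquad \Gamma_b=\rho\Big(C_b+\sum_{b'}\Pi_{bb'}\Gamma_{b'}\Big).$$
Since $\rho=(1-\lambda\delta)\,\delta/(1+\delta)<1$, this is equivalent to (8). ∎

**Proof of Theorem 6.2.** As $\epsilon\to0$, the $\Gamma_b$ converge to positive definite limits, so the law of $(G_b)_b$ converges in total variation. We may therefore fix that law at its limit and run (4) down to $t=0$.

For (a), the field is a constant $G\sim\mathcal N(0,\frac\rho{1-\rho}\mathbb E\,C(v))$. By Lemma D.2, the solution almost surely converges to $X=\mu+G$, with $\mu$ nearest to $X$. Almost surely no point $\mu_m+G$ is equidistant from two examples. Thus $X-\mu(X)=G$.

Let $p_m(g)$ be the probability of converging to $\mu_m+g$ given $G=g$, and let $\varphi$ be the density of $G$. Then $X$ has density
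$$y\longmapsto\sum_m p_m(y-\mu_m)\,\varphi(y-\mu_m).$$
Suppose $\mu_m$ is the unique example nearest to $y$. The flow up to time $t_0$ is a homeomorphism and $y_T$ has a positive density, so Lemma D.1 gives $p_m(y-\mu_m)>0$. The density is therefore positive almost everywhere.

For (b), Lemma D.2 shows that the exact flow almost surely converges to an example $\mu_m$. The index $m$ depends only on $y_T$, so it is independent of $(G_b)_b$. Fix such a $y_T$, and take a ball $\mathcal B$ centered at $\mu_m$ as in Lemma D.1. The exact trajectory lies in its interior at some time $t\le t_0$.

If $\sum_b|G_b|$ is small enough, the perturbed trajectory also lies in $\mathcal B$ at that time, and it stays there. On $\mathcal B$ we have $\pi_m\to1$, so the velocity is $\mu_m+G_m-y+o(1)$. The trajectory therefore converges to $\mu_m+G_m$.

By (8), $\|\Gamma_b\|\le R^2\rho/(1-\rho)$. So the probability of this convergence tends to one as $\rho\to0$. The probability of its complement bounds the total variation distance between any limit point and $\sum_mp_m\,\mathcal N(\mu_m,\Gamma_m)$. ∎
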